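# APPROXIMATE NORMAL SOLUTIONS AND EXACT NETWORK FLOWS IN $\tilde O(\sqrt n)$ SWEEPS WITH $\tilde O(n)$ STORED ROWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratically perturbed 1-norm violation of $m$ possibly inconsistent linear inequalities in $n$ unknowns is minimized, to a prescribed accuracy, by a randomized polynomial-time method. The method sweeps through the rows $\tilde O(\sqrt n)$ times and stores $\tilde O(n)$ rows and $\tilde O(n)$ further bits. Here $\tilde O$ hides powers of the logarithms of the dimensions, the integer data, the perturbation parameter and the accuracy. No rank, conditioning or interior point assumption is made. When the perturbation parameter is below its exactness threshold, the computed point approximates a normal solution. For a directed network with $n$ nodes and polynomially bounded size and integer data, the method gives an exact minimum cut and writes out an exact minimum cost flow, in $\tilde O(\sqrt n)$ sweeps through the arcs and with $\tilde O(n)$ bits of storage. The best earlier storage bound known to us for this number of sweeps is $\tilde O(n^{3/2})$.

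AMS Subject Classifications: 90C05, 90C06, 90C35, 68W27

Key Words: Linear inequalities, normal solutions, large scale systems, streaming algorithms, network flows

## 1. Introduction

A system $Ax\le b$ of $m$ inequalities in $n$ unknowns may have no solution, but its violation $\|(Ax-b)_+\|_1$ always has minimizers. Mangasarian [15] singles out a *normal solution* among them by a least 2-norm condition. He obtains it from a quadratic perturbation, which he solves by successive overrelaxation (SOR). That method reads $A$ one row at a time, does not assume consistency, and forms no matrix product that would destroy sparsity. No bound on its number of sweeps is given in [15]. We ask how few sweeps a method with these three properties can make.

Our basic problem is

$$\min_{x\in R^n} f(x):=cx+\frac\varepsilon2\|x\|^2+\sum_{i=1}^m (A_ix-b_i)_+ . \tag{1.1}$$

If the function with $\varepsilon=0$ is bounded below, then for all sufficiently small $\varepsilon>0$ the solution of (1.1) is its minimizer of least norm [16]. We prove the following.

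(i) Problem (1.1) with integer data can be solved to a prescribed accuracy, with high probability and in polynomial time, in $\tilde O(\sqrt n)$ sweeps. The storage is $\tilde O(n)$ rows of $A$ and $\tilde O(n)$ further bits (Theorem 4.5).

(ii) The same sweep and storage bounds hold for the perturbed problem which SOR solves in [15, Section 3] (Corollary 5.2).

(iii) On a directed network with $n$ nodes and polynomially bounded size and integer data, an exact minimum cut and an exact minimum cost flow can be produced with high probability in $\tilde O(\sqrt n)$ sweeps with $\tilde O(n)$ bits (Theorem 5.3).

The symbol $\tilde O$ hides a fixed power of $\log\Omega$, where $\Omega$ bounds the dimensions, the data, $1/\varepsilon$ and the reciprocal of the accuracy. The powers we obtain are large, and we make no claim of practical efficiency. For general data the exactness threshold for $\varepsilon$ can be exponentially small in $n$, so (i) and (ii) do not give exact normal solutions in $\sqrt n\,\mathrm{polylog}(mn)$ sweeps. For networks the threshold is inverse polynomial.

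An iteration count of order $\sqrt n$, rather than $\sqrt m$, is due to Lee and Sidford [12]. See [5] for flows and 1-norm regression. These methods keep a number for each of the $m$ rows. Liu, Song, Zhang, Zhang and Zhou [13] solve linear programs with a known interior point in $\tilde O(\sqrt n)$ sweeps and $\tilde O(n^2)$ space. They note that their method does not extend to capacitated flows, and writing a 1-norm violation as a linear program adds $m$ unknowns. The closest work is that of van den Brand, Song and Weng [6], who compute minimum cost flows in $\tilde O(\sqrt n)$ sweeps and $\tilde O(n^{3/2})$ space and raise the question of 1-norm regression. Result (iii) lowers their storage by a factor $\sqrt n$, at the price of higher powers of the logarithms. For the special case of bipartite cardinality matching, $n^{3/4+o(1)}$ sweeps with $\tilde O(n)$ space were obtained in [2].

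Inconsistency is the main difficulty. An optimal vertex of a linear program is determined by $n$ rows, whereas every violated row influences the solution of (1.1).

The paper is arranged as follows. In Section 2 we split each term of (1.1) into a linear part and a nonnegative remainder. We smooth the remainder by the function of Chen and Mangasarian [7], with widths taken from a variable ellipsoid whose volume is rewarded, as in the method of inscribed ellipsoids [17].

In Section 3 each row receives a random activation threshold, in the manner of priority and precision sampling [9,1]. The thresholds are built into a convex function. Its minimizers form a path on which only $\tilde O(n)$ rows are active at a time, and which can be followed in $\tilde O(\sqrt n)$ sweeps. The error at the end of the path is governed by the size of the remainder at the solution.

In Section 4 we use the end of the path to improve the splitting of *all* rows, including those never stored. The analysis combines a leave-one-out argument, of the kind used in [4], with a doubling rule suggested by Clarkson's [8]. A polylogarithmic number of improvements suffices, so the whole history can be stored. Section 5 contains (ii) and (iii).

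We end this section with our conventions. A *sweep* reads the rows $(A_i,b_i)$ once, in a fixed order. All working storage is counted, including random bits, and output is write-only. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the 2-norm and the Frobenius norm, $xy$ is a scalar product, $r_+=\max\{r,0\}$, and $\mathbf E$ is expectation.

The entries of $A,b,c$ are integers, no row of $A$ is zero, and $\varepsilon$ is a ratio of two positive integers. The integer $\Omega\ge2$ bounds $m$, $n$ and the absolute values of all these integers. The solution of (1.1) is $x^*$. Let $P$ be the power of two with $2m\le P<4m$, and put

$$L=\lceil c_0\log\Omega\rceil,\quad \eta=L^{-7},\quad \gamma=L^{-4},\quad \zeta=\frac1{4P^2},\quad N_0=nL^5,\quad N=nL^{26}.$$

A quantity is *moderate* if its absolute value is at most $(\Omega L)^C$ for an absolute constant $C$ independent of $c_0$. Only finitely many such bounds occur. The constant $c_0$ is fixed last, so large that each of these bounds is at most $e^L$ and that $L$ exceeds every absolute constant required below.

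## 2. Smoothing of the violations over an ellipsoid

For $i\le m$ put $r_i(x)=A_ix-b_i$ and $r_{m+i}=-r_i$. The index $j$ runs over these $2m$ *half rows*, $a_j$ is the gradient of $r_j$, and $j'$ is the other half of the same row. A *splitting* is a vector $z\in[0,1]^{2m}$ with $z_j+z_{j'}=1$. For every splitting,

$$f(x)=q(x)+\sum_j z_j\,r_j(x)_+,\qquad q(x):=cx+\frac\varepsilon2\|x\|^2+\sum_{i\le m}z_{m+i}\,r_i(x). \tag{2.1}$$

The function $q$ takes only $O(n)$ numbers to store. Our aim is to find a splitting for which the remainder

$$D:=\sum_j z_j\,(r_j^*)_+,\qquad r_j^*:=r_j(x^*),$$

is small.

Let $\psi(s)=\log(1+e^s)$ and $\rho(s)=\psi(s)-s\psi'(s)$. Direct calculation gives $\psi(s)\ge s_+$ and

$$|\psi'''|\le\psi''\le\psi'\le\min\{1,\psi\},\qquad \tfrac14e^{-|s|}\le\psi''(s)\le e^{-|s|},\qquad 0<\rho(s)\le(1+|s|)e^{-|s|}. \tag{2.2}$$

The function $\sigma\psi(r/\sigma)$ is convex in $(r,\sigma)$ for $\sigma>0$. Its partial derivatives are $\psi'(r/\sigma)$ and $\rho(r/\sigma)$.

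The parameter $t$ will lie in an interval $[t_{\min},t_{\max}]$ with $1/t_{\min}$ and $t_{\max}$ moderate. For $\xi=(x,X)$, with $X$ symmetric positive definite, put

$$\sigma_j=(a_jXa_j)^{1/2},\qquad s_j=r_j(x)/\sigma_j,\qquad w_j=\frac t\eta\, z_j\sigma_j\psi(s_j).$$

Given convex $C^3$ functions $h_j$ with $0\le h_j'\le P$, define

$$\Phi_t(\xi)=t\,q(x)+\frac{t\varepsilon}2\operatorname{tr}X-\frac12\log\det X+16\eta\sum_jh_j(w_j). \tag{2.3}$$

We abbreviate $h_j'(w_j)$ and $h_j''(w_j)$ to $h_j'$ and $h_j''$, and set

$$\hat y_j=h_j'z_j\psi'(s_j),\qquad \alpha_j=16t\,h_j'z_j\sigma_j,\qquad \omega_j=\alpha_j\rho(s_j).$$

To differentiate at $\xi$, put $T=X^{1/2}$ and write the other points as $(x+Td,\;TB^2T)$, with $B=I+E$ symmetric positive definite. A direction $v=(d,E)$ has norm $\|v\|^2=\|d\|^2+\|E\|_F^2$. In terms of the unit vectors $e_j=Ta_j/\sigma_j$, the derivatives along $v$ are

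$$\dot r_j=\sigma_j\,e_jd,\qquad \dot\sigma_j=\sigma_j\,e_jEe_j. \tag{2.4}$$

**2.1 Lemma** *The function $\Phi_t$ has exactly one stationary point, which is its minimizer. At this point*

$$\nabla q(x)+16\sum_j\hat y_ja_j=0,\qquad t\varepsilon X+\sum_j\omega_je_je_j^T=I. \tag{2.5}$$

*The norms $\|x\|$, $\|X\|$ and $\|X^{-1}\|$ are moderate, the first with a bound independent of the range of $t$. The second derivative $H[v]$ of $\Phi_t$ at this point satisfies*

$$H[v]\ge\|E\|_F^2+16\eta\sum_jh_j''\dot w_j^2,\qquad H[v]\ge\frac{\|v\|^2}{5L^2}. \tag{2.6}$$

**Proof** For fixed $T$ the width $\sigma_j=\|BTa_j\|$ is convex in $B$. Since $\rho>0$ and $h_j'\ge0$, each $h_j(w_j)$ is convex in $(d,B)$, and it is bounded below. The other terms of (2.3) have a strictly convex sum with compact level sets. This proves the first assertion, and differentiation gives (2.5).

The first equation of (2.5) bounds $\|x\|$, because $\hat y_j\le P$. The second gives $\|X\|\le1/(t\varepsilon)$. Let $g$ be a unit eigenvector of $X$ with eigenvalue $\lambda$. Then $(e_jg)^2\le|e_jg|\le\sqrt\lambda\,\|a_j\|/\sigma_j$ and $\omega_j\le16tP\sigma_j$. Hence
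$$1\le t\varepsilon\lambda+16tP\sqrt\lambda\sum_j\|a_j\|,$$
so $1/\lambda$ is moderate.

Differentiating twice and discarding nonnegative terms, we get

$$H[v]\ge\|E\|_F^2+t\varepsilon\|Td\|^2+\sum_j\alpha_j\psi''(s_j)\beta_j^2+16\eta\sum_jh_j''\dot w_j^2,\qquad \beta_j:=e_jd-s_j\,e_jEe_j .$$

This contains the first part of (2.6). For the second part, (2.5) gives
$$\|d\|^2=t\varepsilon\|Td\|^2+\sum_j\omega_j(e_jd)^2 .$$
The $\alpha_j$ are moderate, so by (2.2) the $\omega_j$ with $|s_j|>L$ have sum at most $1/2$. For the other indices,
$$\omega_j\le4(1+L)\alpha_j\psi''(s_j),\qquad (e_jd)^2\le2\beta_j^2+2L^2\|Ee_j\|^2 .$$
Also $\sum_j\omega_j\|Ee_j\|^2\le\|E\|_F^2$ by (2.5). Therefore

$$\|d\|^2\le2t\varepsilon\|Td\|^2+16(1+L)\sum_j\alpha_j\psi''(s_j)\beta_j^2+4L^2\|E\|_F^2,$$

and $\|v\|^2\le5L^2H[v]$ follows. □

**2.2 Lemma** *Let $t$ be fixed, let $\sigma_j$ be moderate, and let $|\dot r_j|,|\dot\sigma_j|\le\theta\sigma_j$. Then the derivatives of $\log(w_j+\zeta)$ and of $\log(\psi'(s_j)+e^{-L})$ are at most $2L\theta$ in absolute value. Along a direction $v$ one may take $\theta=\|v\|$.*

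**Proof** We have $|\dot w_j|\le(t/\eta)z_j\sigma_j(\psi'+\rho)\theta$. If $s_j\ge-L$, then $\psi'+\rho\le(2+L)\psi$. If $s_j<-L$, then $\psi'+\rho\le(2+L)e^{-L}$, and $(t/\eta)\sigma_je^{-L}\le\zeta$.

The derivative of $\psi'(s_j)$ is at most $(1+|s_j|)\psi''(s_j)\theta$ in absolute value. This is at most $(1+L)\psi'(s_j)\theta$ if $|s_j|\le L$, and at most $(1+L)e^{-L}\theta$ otherwise. The last assertion follows from (2.4). □

## 3. A path with few active rows

In this section we fix a splitting $z$ and *sampling rates* $p_j$, which are powers of two in $[1/P,1]$. Each half row receives a *label* $U_j$, uniform on $\{1/P,2/P,\dots,1\}$. The labels are at least $2N_0$-wise independent.

Let $\chi$ be the convex $C^3$ function which vanishes on $(-\infty,1]$, has $\chi'(1+s)=10s^3-15s^4+6s^5$ for $0\le s\le1$, and has $\chi'=1$ on $[2,\infty)$. Note that $\chi''\le2$. In (2.3) take

$$h_j(w)=\begin{cases}w/p_j&\text{if }U_j\le p_j,\\ \chi(w/U_j)&\text{if }U_j>p_j.\end{cases} \tag{3.1}$$

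Thus $0\le h_j'\le1/U_j\le P$. Let $\xi(t)$ be the minimizer of $\Phi_t$. We call $j$ *active* if $U_j\le p_j$ or $U_j<w_j$. An inactive term has zero gradient. By the uniqueness in Lemma 2.1, a minimizer is therefore unchanged when terms inactive at it are deleted or added.

**3.1 Lemma** *With probability at least $1-16e^{-N_0}$, the following hold at $\xi(t)$ for all $t\in[t_{\min},t_{\max}]$:*

$$\sum_jh_j'w_j\ge\frac18\sum_jw_j-161N_0, \tag{3.2}$$

$$\#\{j:\ U_j\le\max(p_j,8w_j)\}\le2\sum_jp_j+48\sum_jw_j+41N_0. \tag{3.3}$$

**Proof** We first construct a family of at most $e^{N_0}$ vectors $\tilde w$, independent of the labels, whose entries are powers of two. For each $(t,x,X)$ within the bounds of Lemma 2.1, some member will satisfy

$$(w_j+\zeta)/4\le\tilde w_j\le w_j+\zeta\quad\text{for all }j. \tag{3.4}$$

The Johnson–Lindenstrauss lemma [11] says that the lengths of $k$ given vectors are preserved within factors $1\pm\theta$ by some linear map into dimension $O(\theta^{-2}\log k)$. Apply it with $\theta=1/(100L)$ to the vectors $X^{1/2}a_j$ and the columns of $X^{1/2}$. We obtain a matrix $Y$ with $O(L^3)$ rows and moderate entries such that $\|Ya_j\|$ is within $\sigma_j/(100L)$ of $\sigma_j$.

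The $1/\sigma_j$ are moderate. We can therefore round $t,x,Y$ to a grid with moderate reciprocal mesh, and still recover $r_j$ and $\sigma_j$ within $\sigma_j/(50L)$ and $t$ within $t/50$. By Lemma 2.2 the rounded data determine $w_j+\zeta$ within a factor $\sqrt2$. Dividing by $\sqrt2$ and rounding down to a power of two gives (3.4). There are $e^{O(nL^4)}\le e^{N_0}$ grid points.

Next we use the following bound [3, Lemma 2.3]. If $k\ge4$ is even, a sum of $k$-wise independent variables in $[0,1]$ with mean $\mu$ deviates from $\mu$ by $a$ or more with probability at most $8((k\mu+k^2)/a^2)^{k/2}$. For $k=2N_0$ and $a=\mu/2+40N_0$ this is at most $8e^{-2N_0}$.

For each $\tilde w$ put $\pi_j=\min\{1,\max\{p_j,\tilde w_j/4\}\}$, and apply the bound to the two sums

$$\sum_{j:\ \pi_j<1}\frac{\tilde w_j}{4\pi_j}\,1[U_j\le\pi_j],\qquad \sum_j1[U_j\le p_j+32\tilde w_j].$$

With the stated probability, none of these sums deviates from its mean $\mu$ by more than $\mu/2+40N_0$. The second sum and (3.4) then give (3.3). The first gives

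$$\sum_j\frac{\tilde w_j}{\pi_j}\,1[U_j\le\pi_j]\ge\frac12\sum_j\tilde w_j-160N_0 .$$

If $U_j\le\pi_j$, then either $U_j\le p_j$ or $w_j\ge4U_j-\zeta\ge2U_j$. In both cases $h_j'\ge1/\pi_j$. Since $w_j\ge\tilde w_j-\zeta$ and $\sum_j\zeta/\pi_j\le1$, inequality (3.2) follows. □

The next inequality controls the error, the storage and the progress of the method.

**3.2 Theorem** *If (3.2) holds at $\xi(t)=(x,X)$, then*

$$16\sum_j\hat y_jr_j^*\ \ge\ \big(f(x)-f(x^*)\big)+D+\frac\eta t\sum_jw_j-\frac{N_0}t. \tag{3.5}$$

**Proof** The convexity of $q$ and (2.5) give

$$16\sum_j\hat y_jr_j^*\ge q(x)-q(x^*)+16\sum_j\hat y_jr_j(x).$$

By the definition of $\rho$ we have $16t\,\hat y_jr_j(x)=16\eta h_j'w_j-\omega_j$. Taking the trace in (2.5) gives $\sum_j\omega_j\le n$. Hence, by (3.2),

$$16\sum_j\hat y_jr_j(x)\ge\frac{2\eta}t\sum_jw_j-\frac{2576\,\eta N_0+n}t\ge\frac{2\eta}t\sum_jw_j-\frac{N_0}t .$$

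Finally, (2.1) gives $q(x)+(\eta/t)\sum_jw_j\ge f(x)$ and $q(x^*)=f(x^*)-D$. □

Now let $\Delta>0$ be a target for $D$, and suppose that

$$\sum_jp_j\le3nL^{25},\qquad 1000N_0/\Delta\le\bar t\le2000N_0/\Delta,\qquad \bar t\in[t_{\min},t_{\max}]. \tag{3.6}$$

Put $Z=\sum_jz_j(r_j^*)_+/U_j$. Since $\mathbf E(1/U_j)\le1+\log P\le L$, we have $\mathbf EZ\le LD$. Call the labels *good* if the event of Lemma 3.1 occurs and $Z\le L^7\Delta$.

The left side of (3.5) is at most $16Z$. For good labels, (3.5) and (3.3) therefore give, at every $\xi(t)$ with $t\le\bar t$,

$$\sum_jw_j\le nL^{20},\qquad \#\{j:\ U_j\le\max(p_j,8w_j)\}\le N. \tag{3.7}$$

At $\xi(\bar t)$ they also give

$$f(x)-f(x^*)\le17L^7\Delta. \tag{3.8}$$

**3.3 Lemma** *Let the labels be good, and let $t\le t'\le\bar t$ with $\log(t'/t)\le1/(20L^2\sqrt N)$. If $U_j>p_j$ and $w_j\le U_j/4$ at $\xi(t)$, then $j$ is inactive on the whole path from $\xi(t)$ to $\xi(t')$.*

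**Proof** The path is differentiable by the implicit function theorem. Let $v=(d,E)$ be its derivative with respect to $\log t$, in the coordinates at the current point. Every term of (2.3) other than the determinant depends on $t$ through a factor $t$, either directly or inside $w_j$. Differentiating $\nabla\Phi_t=0$, and then using that equation itself, we get

$$H[v]=-\operatorname{tr}E-16\eta\sum_jh_j''w_j\dot w_j,$$

where $\dot w_j$ is the derivative along $v$ at fixed $t$. By Cauchy–Schwarz and the first part of (2.6),
$$H[v]\le n+16\eta\sum_jh_j''w_j^2 .$$
Each $h_j''w_j^2$ is at most $8$, and it vanishes unless $j$ is active. So $H[v]\le N$ by (3.7), and

$$\|v\|\le3L\sqrt N. \tag{3.9}$$

By Lemma 2.2, the total derivative of $\log(w_j+\zeta)$ with respect to $\log t$ is at most $1+6L^2\sqrt N$. Thus $w_j+\zeta$, which is initially at most $U_j/2$, does not double. □

It remains to follow the path between sweeps without storing $X$. A *record* consists of a vector $\tilde x$ and a matrix

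$$M=\mu_0I+\sum_{j\in S}\mu_ja_ja_j^T,\qquad |S|\le N.$$

The matrix is kept as a list of rows and coefficients, and all numbers have $O(L)$ bits. With $\xi(t)=(x,X)$ and $T=X^{1/2}$, write

$$\tilde x=x+Td,\qquad M=T^{-1}(I+F)T^{-1}. \tag{3.10}$$

The record is *accurate for $t$* if $\|(d,F)\|\le e^{-2L}$.

**3.4 Lemma** *Let the labels be good, and let $t,t'$ be as in Lemma 3.3. Suppose that we have stored $q$, an accurate record for $t$, and a set $S$ of at most $N$ half rows with their $z_j,p_j,U_j$. Suppose that $S$ contains all indices active between $t$ and $t'$. Then an accurate record for $t'$ can be computed without a sweep, with $O(NL)$ further bits and in time polynomial in $m,n,L$.*

*For a suitable $t_{\min}$, an accurate record for $t_{\min}$ can be computed in the same way from $q$ and $S=\{j:U_j\le p_j\}$.*

**Proof** Delete from $\Phi$ the terms outside $S$. This leaves the relevant part of the path unchanged. Regard $\Phi$ as a function of $x$ and $M=X^{-1}$. Differentiation gives

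$$M(\nabla_M\Phi)M=\tfrac12(M-G),\qquad G:=t\varepsilon I+\sum_{j\in S}\frac{\omega_j}{\sigma_j^2}a_ja_j^T .$$

Consequently the iteration

$$x\leftarrow x-\theta M^{-1}\nabla_x\Phi,\qquad M\leftarrow M-\tfrac\theta2(M-G) \tag{3.11}$$

changes only $x$ and the coefficients of $I$ and of at most $2N$ rows.

Use the coordinates (3.10). The minimizer is a fixed point of (3.11), and the Jacobian there is $I-\theta\nabla^2\Phi$. Since $F=-2E$ to first order, (2.6) shows that the eigenvalues of this Hessian are at least $1/(20L^2)$.

Within distance $1/L$ of the minimizer, the derivatives of $\Phi$ of orders one to three are bounded by some $V=(mnL)^{O(1)}$, for three reasons.

- The derivatives of $w_j$ are at most $L^{O(1)}(w_j+\zeta)$, by (2.2) and the case distinction of Lemma 2.2. Also $w_j=O(N)$, by (3.7) and that lemma.
- The derivatives of $h_j$ are $O(P^3)$, and those of the determinant term are $O(n)$.
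- The two remaining terms are controlled by $t\varepsilon\|X\|\le1$ and the first equation of (2.5).

Take $V\ge 20L^2$. With $\theta=V^{-2}$, the map (3.11) is then a contraction with factor $1-V^{-4}$ on a ball of radius $V^{-4}$ about the minimizer. Increase $\log t$ in steps of at most $V^{-5}/(3L\sqrt N)$, and iterate polynomially often after each step. By (3.9) the iterate stays in the successive balls.

At $t'$, iterate to accuracy $e^{-4L}$ and replace $M$ by $G$. This removes the rows outside $S$. The result is accurate, because $G=M$ at the minimizer and $G$ has a moderate Lipschitz constant. Since $\|X\|$ and $\|X^{-1}\|$ are moderate, rounding to $O(L)$ bits does not affect these conclusions.

The iteration requires solving linear systems with $M$. By Cramer's rule it suffices to compute determinants of $n\times n$ integer matrices whose $O(L)$-bit entries can be recomputed on demand. Modulo a prime larger than $n$, compute the traces of the first $n$ powers one column at a time, and apply Newton's identities. Then combine the residues by the Chinese remainder theorem. This standard procedure (compare [14]) is deterministic and takes polynomial time and $O(nL)$ bits.

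Finally, $\|x\|$ is bounded independently of $t$, and $\sigma_j\le\|a_j\|(t\varepsilon)^{-1/2}$. So for $t\le1$ all $w_j$ and $\omega_j$ at $\xi(t)$ are at most $\sqrt t$ times a moderate number independent of $t$. Choose $t_{\min}$ small enough, with moderate reciprocal. Then all $w_j\le1/(4P)$, and by (2.5) the point $\tilde x=0$, $M=t_{\min}\varepsilon I$ lies in the ball of contraction. □

## 4. Improvement of the splitting

The multipliers $\hat y_j$ at $\xi=\xi(\bar t)$ satisfy (3.5), which suggests transferring an amount proportional to $\hat y_j$ from $z_j$ to $z_{j'}$. But $\hat y$ is concentrated on the active rows, where it can be far larger than $z$. We use instead the numbers $z_j\psi'(s_j)$, which are defined for all rows and never exceed $z_j$.

An *admissible update* at $\xi$ consists of a set of *flagged* indices and numbers $y_j\in[0,z_j]$ with the following properties.

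(a) If $p_j<1$ and $w_j>p_j$, then $j$ is flagged. If $p_j=1$ or $w_j<p_j/2$, then $j$ is not flagged.

(b) If $j$ is flagged, then $y_j=0$. Otherwise $|y_j-z_j\psi'(s_j)|\le e^{-L}$.

The update produces the new splitting and rates

$$z_j^{\rm new}=z_j-\gamma y_j+\gamma y_{j'},\qquad p_j^{\rm new}=\begin{cases}2p_j&\text{if $j$ is flagged,}\\ p_j&\text{otherwise.}\end{cases} \tag{4.1}$$

**4.1 Lemma** *Let the labels be fully independent, and let any rule assign an admissible update to each vector of labels. Then for every $j$,*

$$\mathbf Ey_j\le(1+L^{-2})\,\mathbf E\hat y_j+2e^{-L}, \tag{4.2}$$

$$\mathbf E\hat y_j\le\mathbf Ey_j+L^{-2}z_j+2e^{-L}+2Lz_j\Pr(j\text{ is flagged}). \tag{4.3}$$

**Proof** If $p_j=1$, then $\hat y_j=z_j\psi'(s_j)$ and both claims follow from (b). Let $p_j\le1/2$, and condition on all labels other than $U_j$. For $\theta\in[0,1]$, let $\xi^\theta$ be the minimizer obtained with $h_j(w)=\theta w/p_j$. Thus $\xi=\xi^1$ when $U_j\le p_j$, and $\xi=\xi^0$ when $j$ is inactive.

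*Case 1: $w_j(\xi^0)\le p_j$.* If $U_j>p_j$, then $j$ is inactive at $\xi^0$, so $\xi=\xi^0$ and $\hat y_j=0$. Hence

$$\mathbf E\hat y_j=z_j\psi'(s_j(\xi^1)).$$

The derivative $v$ of $\xi^\theta$ satisfies $H[v]=-16\eta\,\dot w_j/p_j$. So $w_j$ is nonincreasing in $\theta$, and $w_j+\zeta\le2p_j$ throughout. Lemmas 2.1 and 2.2 give
$$\frac{\|v\|^2}{5L^2}\le64\eta L\|v\|,$$
that is, $\|v\|\le320\eta L^3$. By Lemma 2.2, the values of $\psi'(s_j)+e^{-L}$ at $\xi^0$ and $\xi^1$ agree within a factor $\exp(640\eta L^4)\le1+L^{-2}$. Both claims now follow from (b), since flagging loses at most $z_j$.

*Case 2: $w_j(\xi^0)>p_j$.* If $U_j>p_j$, then either $j$ is active and $w_j>U_j>p_j$, or $\xi=\xi^0$. In both events $j$ is flagged and $y_j=0$. If $U_j\le p_j$, then $y_j\le\hat y_j+e^{-L}$. This proves (4.2). Moreover $j$ is flagged with probability at least $1/2$, while $\mathbf E\hat y_j\le z_j\mathbf E(1/U_j)\le Lz_j$. This proves (4.3). □

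A half row can be flagged at most $\log_2P\le L$ times. We charge the last term of (4.3) to this budget by means of the potential

$$\Psi=D+2\gamma L D',\qquad D':=\sum_j\log_2(1/p_j)\,z_j(r_j^*)_+ .$$

We have $D\le\Psi\le2D$. From $\varepsilon\|x^*\|\le\|c\|+\sum_i\|A_i\|$ we get $\Psi\le\Delta_0:=6\Omega^6$ for all splittings and rates. Let $\Gamma(\xi)\in[0,\Delta_0]$ be the largest value of $\Psi^{\rm new}$ over the admissible updates at $\xi$. Put $\tau=N_0/\bar t$.

**4.2 Lemma** *For fully independent labels, $\mathbf E\,\Gamma(\xi)\le(1-\gamma/64)\Psi+5\gamma\tau$.*

**Proof** Use a rule which attains $\Gamma$. Put

$$\hat Y_\pm=\mathbf E\sum_j\hat y_j(\pm r_j^*)_+,\qquad Y_\pm=\mathbf E\sum_jy_j(\pm r_j^*)_+,\qquad J=\mathbf E\sum_{j\text{ flagged}}z_j(r_j^*)_+ .$$

Since $1/\tau$ is moderate, each moderate multiple of $e^{-L}$ occurring below is at most $\tau$. In particular this covers the contribution of the exceptional event of Lemma 3.1. Theorem 3.2 thus gives
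$$\hat Y_+-\hat Y_-\ge D/16-\tau .$$
Also $\hat Y_+\le\mathbf EZ\le LD$, so $\hat Y_-\le LD+\tau$. Lemma 4.1 now yields

$$Y_-\le\hat Y_-+D/L+2\tau\le2LD+3\tau,\qquad Y_+\ge\hat Y_+-D/L^2-\tau-2LJ .$$

From (4.1) and $r_{j'}=-r_j$ we obtain

$$\mathbf ED^{\rm new}=D-\gamma(Y_+-Y_-)\le D-\gamma\Big(\frac D{16}-\frac{2D}L-4\tau\Big)+2\gamma LJ,$$

$$\mathbf E(D')^{\rm new}\le D'-J+\gamma LY_- .$$

The terms in $J$ cancel in $\Psi^{\rm new}$. Since $\gamma=L^{-4}$, we are left with
$$\mathbf E\Psi^{\rm new}\le\Psi-\gamma\Big(\frac1{16}-\frac6L\Big)D+5\gamma\tau .$$
The claim follows from $D\ge\Psi/2$. □

Independent labels cannot be stored. We replace them by the values of a random polynomial of degree less than $N(L+1)$ over the field with $P$ elements. These values are uniform and $N(L+1)$-wise independent. The next proof uses truncated inclusion–exclusion as in [10].

**4.3 Lemma** *Assume (3.6). For these labels,*

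$$\mathbf E\big(\Gamma(\xi)\,1[\text{the labels are good}]\big)\le(1-\gamma/64)\Psi+6\gamma\tau .$$

**Proof** Let the *certificate* of a label vector be the set $W$ of pairs $(j,U_j)$ with $j$ active at $\xi$. It determines $\xi$, as the minimizer $\xi_W$ of the function which retains only the terms in $W$. A label vector has a given possible certificate $W$ if and only if it agrees with $W$ and, for every $j$ outside $W$, avoids the event

$$\mathcal E_j=\{U_j\le p_j\ \text{ or }\ U_j<w_j(\xi_W)\}.$$

Call $W$ *small* if $|W|\le N$ and $\sum_j(p_j+w_j(\xi_W))\le N$. Good labels have small certificates, by (3.6) and (3.7). There are at most $(2mP+1)^N\le e^{NL}$ small certificates.

Fix a small certificate. The event that the labels agree with it has the same probability for polynomial and for independent labels. Conditionally on that event, the other labels are $NL$-wise independent, and $\sum_j\Pr(\mathcal E_j)\le N$. The probability that no $\mathcal E_j$ occurs lies between the inclusion–exclusion sums of orders $NL-1$ and $NL$. These two sums are the same for both kinds of labels, and they differ from each other by at most $N^{NL}/(NL)!\le e^{-2NL}$.

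The expectation in the lemma therefore exceeds that in Lemma 4.2 by at most $\Delta_0e^{-NL}\le\gamma\tau$. □

Put $\Delta_k=(1-\gamma/128)^k\Delta_0$, and let $K$ be the least integer with $\Delta_{K-1}\le1/(\Omega L^8)$. Then $K\le L^5$. Let $t_k$ be the least power of two which is at least $1000N_0/\Delta_k$. Take $t_{\max}=t_{K-1}$, which is moderate, and take $t_{\min}\le t_0$ as in Lemma 3.4.

**4.4 SWEEP$(A,b,c,\varepsilon)$ Algorithm** Start with $z_j=1/2$ and $p_j=1/P$. For $k=0,\dots,K-1$ perform the following stage, with $\Delta=\Delta_k$ and $\bar t=t_k$.

1. Draw a new random polynomial for the labels. In one sweep compute $q$ and collect $\{j:U_j\le p_j\}$. Compute a record for $t=t_{\min}$.
2. While $t<t_k$, do the following. In one sweep collect the set $S$ of all $j$ for which $U_j\le p_j$, or for which the value of $w_j$ computed from the current record is at least $U_j/6$. Increase $\log t$ by an amount between $1/(40L^2\sqrt N)$ and $1/(20L^2\sqrt N)$, stopping at $t_k$. Replace the record by means of Lemma 3.4.
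3. Keep the final record of the stage. It defines an update (4.1) as follows. Flag $j$ if $p_j<1$ and the computed $w_j$ is at least $3p_j/4$, and then put $y_j=0$. Otherwise let $y_j\in[0,z_j]$ be the computed value of $z_j\psi'(s_j)$, rounded so that $\gamma y_j$ lies on a fixed binary grid with $O(L)$ places.

The vectors $z$ and $p$ are never stored. Whenever a row is read, their current entries for its two halves are recomputed by replaying step 3 on the kept records. This calculation is deterministic, so it gives the same values in every sweep.

The output is the vector $\tilde x$ of the last record. A run is abandoned if a collected set has more than $N$ members, or if a computation of Lemma 3.4 breaks down or exceeds its bounds.

**4.5 SWEEP$(A,b,c,\varepsilon)$ Convergence Theorem** *Let the data of (1.1) and the bound $\Omega$ be as in Section 1. Run Algorithm 4.4 independently $\lceil\log_2\Omega\rceil$ times, and keep the output $\tilde x$ with the least value of $f$. With probability at least $1-1/\Omega$,*

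$$f(\tilde x)-f(x^*)\le1/\Omega,\qquad\text{and hence}\qquad\|\tilde x-x^*\|^2\le2/(\varepsilon\Omega).$$

*The computation makes $O(\sqrt n\log^{22}\Omega)$ sweeps. It stores $O(n\log^{31}\Omega)$ rows and $O(n\log^{32}\Omega)$ further bits, and takes time polynomial in $m$, $n$ and $\log\Omega$.*

**Proof** Consider one run. Let $\mathcal G_k$ be the event that the labels of all stages before stage $k$ are good.

Suppose that (3.6) holds in a stage and that its labels are good. An accurate record gives $w_j$ and $\psi'(s_j)$ within a moderate multiple of $e^{-2L}$. So the set $S$ of step 2 contains every $j$ with $U_j\le p_j$ or $w_j>U_j/4$, and it is contained in the set counted in (3.7). By Lemmas 3.3 and 3.4, all records of the stage are accurate and the run is not abandoned. The update of step 3 is admissible.

By (a) and (3.7), this update increases $\sum_jp_j$ by at most $2\sum_jw_j\le2nL^{20}$. Initially $\sum_jp_j\le1$, and $K\le L^5$. By induction, (3.6) holds in stage $k$ on the event $\mathcal G_k$.

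Let $\Psi_k$ be the potential at the start of stage $k$. We claim that

$$\mathbf E(\Psi_k\,1[\mathcal G_k])\le\Delta_k. \tag{4.4}$$

This holds for $k=0$. Apply Lemma 4.3 conditionally on the earlier stages. Since $\tau\le\Delta_k/1000$, we get

$$\mathbf E(\Psi_{k+1}1[\mathcal G_{k+1}])\le(1-\gamma/64)\Delta_k+6\gamma\Delta_k/1000\le\Delta_{k+1},$$

which proves (4.4).

In stage $k$ we therefore have $\mathbf E(Z\,1[\mathcal G_k])\le L\Delta_k$. Markov's inequality and Lemma 3.1 give
$$\Pr(\mathcal G_k\setminus\mathcal G_{k+1})\le L^{-6}+16e^{-N_0}.$$
Hence $\Pr(\mathcal G_K)\ge1/2$. On $\mathcal G_K$, inequality (3.8) bounds the error at the last minimizer by $17/(\Omega L)$. The record adds only a moderate multiple of $e^{-2L}$, so the error is at most $1/\Omega$.

One sweep evaluates $f$ exactly, and repetition gives the stated probability. The distance bound follows from strong convexity.

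A stage makes $O(L^2\sqrt N\log(t_{\max}/t_{\min}))=O(\sqrt nL^{16})$ sweeps, and there are at most $L^6$ stages over all runs. A run keeps at most $L^5$ records of $N$ rows each, one polynomial of $O(NL^2)$ bits, and the workspace of Lemma 3.4. The work for each row and for each path step is polynomial. □

## 5. Normal solutions of linear inequalities and of network programs

For a positive integer $u$ define the Huber function

$$\mathcal H_u(r)=\int_0^u(r-s)_+\,ds .$$

It equals $\frac12(r_+)^2$ for $r\le u$, and $\mathcal H_u'(r)$ is the projection of $r$ on $[0,u]$.

**5.1 Lemma** *Replace any of the terms $(A_ix-b_i)_+$ in (1.1) by $\mathcal H_{u_i}(A_ix-b_i)$, with $u_i\le\Omega$. The conclusions of Theorem 4.5 can still be achieved, except that the time is polynomial in $\Omega$.*

**Proof** Let $Q=4\Omega^3$. The Riemann sum $Q^{-2}\sum_{l=0}^{uQ-1}(Qr-l)_+$ is within $u/Q$ of $\mathcal H_u(r)$ for all $r$. Substituting these sums changes the objective by at most $1/(4\Omega)$. After multiplication by $Q^2$ we have a problem (1.1) whose size and data are bounded by $\Omega^{O(1)}$. Its rows have the sparsity of the original rows, and they are generated as those are read. □

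The SOR method of [15, Section 3] solves

$$\min_{x\ge0}\ \|(Ax-b)_+\|_1+\frac\varepsilon2\Big(\|x\|^2+\|(Ax-b)_+\|^2\Big). \tag{5.1}$$

By [15, Theorem 3.2], there is an $\bar\varepsilon>0$ such that for $\varepsilon\le\bar\varepsilon$ the solution of (5.1) is the normal solution of the possibly inconsistent system $Ax\le b$, $x\ge0$.

**5.2 Corollary** *Let $A,b,\Omega$ be as in Section 1, and let $\varepsilon=1/\lambda$ for a positive integer $\lambda\le\Omega$. With probability at least $1-1/\Omega$, a point within $1/\Omega$ of the solution of (5.1) can be found in $\sqrt n\log^{O(1)}\Omega$ sweeps. The storage is $n\log^{O(1)}\Omega$ rows and bits, and the time is polynomial in $\Omega$.*

**Proof** Multiply (5.1) by $\lambda$, and replace each $\frac12(r_+)^2$ by $\mathcal H_u(r)$ with $u=3\Omega^3$. Drop the constraint $x\ge0$ and add $\sum_l(-\Lambda x_l)_+$, where $\Lambda=m\Omega(\lambda+u)$.

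Raising a negative coordinate to zero strictly lowers the new objective, so its minimizer is nonnegative. Comparison with $x=0$ gives $\|x\|^2\le3\Omega^3$ at the minimizer, so all its residuals are less than $u$. It is thus a local, and hence the global, solution of (5.1). Now apply Lemma 5.1 with a fixed power of $\Omega$ in place of $\Omega$. □

Next let $A$ be the incidence matrix of a directed network with $n$ nodes, $m$ arcs and no loops, so that $A_ex=x_{{\rm head}(e)}-x_{{\rm tail}(e)}$. Consider

$$\min\ \kappa\varphi\quad\text{subject to}\quad A^T\varphi=\beta,\quad0\le\varphi\le u. \tag{5.2}$$

The costs $\kappa$, the demands $\beta$ and the positive capacities $u$ are integers of absolute value at most $C$. The normal solution $\bar\varphi$ of (5.2) is its optimal flow of least 2-norm. Maximum flow is the special case obtained by adding a return arc of cost $-1$.

**5.3 Theorem** *Let $0<\delta\le1/(8mnC)$. Each of the following tasks can be performed with probability at least $1-\delta$, in $\sqrt n\log^{O(1)}(1/\delta)$ sweeps through the arcs, with $n\log^{O(1)}(1/\delta)$ bits of storage, and in time polynomial in $1/\delta$.*

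*(a) If (5.2) is feasible, find node potentials which define a vector $\varphi$ with $\|\varphi-\bar\varphi\|\le\delta$. Each $\varphi_e$ depends only on the data of $e$ and the potentials of its ends.*

*(b) If (5.2) is feasible, write out an integral optimal solution of (5.2).*

*(c) Find a minimum directed cut from a given source to a given sink.*

**Proof** (a) Let $\lambda=nC$. In the residual network of $\bar\varphi$, give the forward and backward copies of $e$ the lengths $\pm(\lambda\kappa_e+\bar\varphi_e)$. A simple residual cycle has nonnegative integer cost. If the cost is zero, the length is nonnegative because $\bar\varphi$ has least norm. Otherwise the length is at least $\lambda-nC=0$. Shortest path distances therefore give potentials $\bar x$ with

$$\|\bar x\|_\infty\le n(\lambda+1)C,\qquad \bar\varphi_e=\mathcal H_{u_e}'(A_e\bar x-\lambda\kappa_e).$$

Thus the gradient of the convex function
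$$g(x)=-\beta x+\sum_e\mathcal H_{u_e}(A_ex-\lambda\kappa_e)$$
vanishes at $\bar x$. For any $x$ put $\varphi_e=\mathcal H_{u_e}'(A_ex-\lambda\kappa_e)$. Each $\mathcal H_{u_e}$ is convex with a 1-Lipschitz derivative, so

$$g(x)-g(\bar x)\ge\tfrac12\|\varphi-\bar\varphi\|^2 .$$

Using the bound on $\bar x$, choose $\varepsilon=\delta^{O(1)}$ with $\varepsilon\|\bar x\|^2\le\delta^2/2$. By Lemma 5.1, minimize $g(x)+\frac\varepsilon2\|x\|^2$ to within $\delta^2/4$. Then $g(x)-g(\bar x)\le\delta^2/2$, as required. Every stored row has two nonzero coefficients, so it occupies $O(\log(1/\delta))$ bits.

(b) Round the vector $\varphi$ of (a) in one more sweep by cycle cancelling, a device used for streams in [2]. Keep the arcs with fractional flow as a forest. When a new fractional arc closes a cycle, push flow around the cycle, in a direction which does not increase the cost, until some arc becomes integral. Write out integral arcs at once. These operations preserve the capacity bounds, the number of binary places and the vector $A^T\varphi$.

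We have $\|A^T\varphi-\beta\|_1\le2m\delta$. At the end, each forest arc is the only fractional arc across some cut, so its flow is within $2m\delta$ of an integer. Round it to that integer. Every node imbalance is now an integer of absolute value at most $2m\delta(n+1)<1$, and so is zero. The cost is an integer which exceeds the optimum by at most $mC\delta+2mnC\delta<1$. The flow is therefore optimal.

(c) Let the source and the sink be nodes 1 and 2, and let $\nu$ be the minimum cut capacity. Put

$$g(x)=\sum_e(-u_eA_ex)_++(mC+1)(1-x_1+x_2)_+ .$$

The indicator vector of the source side of a minimum cut has $g=\nu$. Theorem 4.5 with $\varepsilon=1/(4n)$ and $\Omega=\lceil1/\delta\rceil$ therefore gives an $x$ with $g(x)<\nu+1$. In particular $x_1>x_2$.

In one sweep, evaluate the at most $n$ distinct cuts $\{l:x_l>\theta\}$ with $x_2\le\theta<x_1$. Let $\nu'$ be the least of their capacities. Integration over $\theta$ gives

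$$g(x)\ge(x_1-x_2)\nu'+(mC+1)(1-x_1+x_2)_+\ge\nu' .$$

Since $\nu'$ is an integer less than $\nu+1$, it equals $\nu$. □

## REFERENCES

1. A. Andoni, R. Krauthgamer & K. Onak: "Streaming algorithms via precision sampling", Proceedings of FOCS, 2011.

2. S. Assadi, A. Jambulapati, Y. Jin, A. Sidford & K. Tian: "Semi-streaming bipartite matching in fewer passes and optimal space", Proceedings of SODA, 2022.

3. M. Bellare & J. Rompel: "Randomness-efficient oblivious sampling", Proceedings of FOCS, 1994.

4. O. Bousquet & A. Elisseeff: "Stability and generalization", Journal of Machine Learning Research 2, 2002, 499-526.

5. J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song & D. Wang: "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances", Proceedings of STOC, 2021.

6. J. van den Brand, Z. Song & A. Weng: "Computing flows in subquadratic space", arXiv:2605.09547, 2026.

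7. C. Chen & O. L. Mangasarian: "Smoothing methods for convex inequalities and linear complementarity problems", Mathematical Programming 71, 1995, 51-69.

8. K. L. Clarkson: "Las Vegas algorithms for linear and integer programming when the dimension is small", Journal of the ACM 42, 1995, 488-499.

9. N. Duffield, C. Lund & M. Thorup: "Priority sampling for estimation of arbitrary subset sums", Journal of the ACM 54, 2007.

10. G. Even, O. Goldreich, M. Luby, N. Nisan & B. Veličković: "Approximations of general independent distributions", Proceedings of STOC, 1992.

11. W. B. Johnson & J. Lindenstrauss: "Extensions of Lipschitz mappings into a Hilbert space", Contemporary Mathematics 26, 1984, 189-206.

12. Y. T. Lee & A. Sidford: "Path finding methods for linear programming", Proceedings of FOCS, 2014.

13. S. C. Liu, Z. Song, H. Zhang, L. Zhang & T. Zhou: "Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching", arXiv:2009.06106.

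14. Y. Liu, H.-A. Nguyen & J. Yang: "Numerical linear algebra in linear space", arXiv:2507.02433, 2025.

15. O. L. Mangasarian: "Normal solutions of linear programs", Computer Sciences Technical Report 498, University of Wisconsin-Madison, 1983.

16. O. L. Mangasarian & R. R. Meyer: "Nonlinear perturbation of linear programs", SIAM Journal on Control and Optimization 17, 1979.

17. S. P. Tarasov, L. G. Khachiyan & I. I. Erlikh: "The method of inscribed ellipsoids", Soviet Mathematics Doklady 37, 1988, 226-230.
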